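# A sharp condition on spike transmission for the mean-field limit of noisy integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large network of leaky integrate-and-fire neurons with common noise. The noise coefficients are constant, and the input current is a time-dependent Lipschitz function of the population state and the spike transmission rate. Hambly, Petronilia, Reisinger and Søjmark proved that the mean-field limit is a function of the common noise when the transmission kernel is in $W^{1,1}_0$ and the initial density is in $L^2$. We determine how far the hypothesis on the kernel can be relaxed. For kernels in $L^p$ and initial densities in $L^q$, with $1<q<\infty$, the conclusion holds throughout this class of models if and only if $1/p+1/(2q)\le 1$. For $L^2$ data, the critical exponent is therefore $4/3$. Beyond the threshold, we take a gamma kernel and construct an initial density and a smooth, excitatory, nonlinear and time-dependent input for which the stochastic Fokker–Planck equation has a unique law but no strong solution. The network then converges in law to a function of the common noise and one independent fair coin.

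## 1 Introduction

A mean-field description of a neural population should predict its activity from its initial state and the stimulus shared by its neurons. We ask when this is possible for integrate-and-fire networks in which spikes are transmitted gradually. Below the firing threshold, which we place at $0$, the potential of neuron $i$ follows

$$
\mathrm dX^i_t=\big(g(t,\nu^N_t,\mathfrak f^N_t)-\mu X^i_t\big)\mathrm dt+\sigma\rho\,\mathrm dW^0_t+\sigma\sqrt{1-\rho^2}\,\mathrm dW^i_t,
\qquad \mathfrak f^N_t=\int_0^t\mathfrak K(t-s)\,\mathrm dF^N_s. \tag{1.1}
$$

Here $\nu^N$ is the empirical measure of the active neurons, $F^N$ is the average number of spikes fired so far, and $W^0$ is the common noise. The probability density $\mathfrak K$ describes the time course of transmission. The usual models with synaptic and gap-junction coupling [3, 19] correspond to an input $g$ that is affine in the rate and the mean potential.

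Hambly, Petronilia, Reisinger and Søjmark [8] treat general Lipschitz coefficients. For $\mathfrak K\in W^{1,1}_0(\mathbb R_+)$ and a sub-Gaussian initial law with density $V_0\in L^2$, they show that the network converges to the pathwise unique solution of a stochastic Fokker–Planck equation. In particular, the limit is a function of $W^0$. We find the exact integrability of $\mathfrak K$ needed for this conclusion in the class (1.1), and we show what can happen without it.

### 1.1 Gradual transmission and existing literature

With instantaneous excitatory transmission, the firing rate can blow up [4], although global solvability holds for weak coupling [7]. A fixed delay gives global solutions [5]. Inglis and Talay [11] proved well-posedness and convergence without common noise, for twice differentiable kernels with $\mathfrak K(0)=\mathfrak K'(0)=0$. With common noise, the class $W^{1,1}_0$ is used in [9] for particles that are absorbed, and in [8] for neurons that are reset. These arguments use the derivative of the kernel to write the rate as $\mathfrak K'*F$.

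Ledger and Søjmark [15] proved uniqueness for weak instantaneous feedback and bounded initial densities by comparing two solutions in the supremum norm. That norm does not control a nonlinear function of $\mathfrak K*\mathrm dF$ in a Lipschitz manner when $\mathfrak K$ has unbounded variation. We are not aware of an earlier sharp condition on the kernel, or of an example in which gradual transmission is ill-posed.

### 1.2 A threshold for the transmission kernel

A heuristic calculation suggests where the threshold lies. At a small time $t$, diffusion has flattened an $L^q$ density to height at most $Ct^{-1/(2q)}$. A displacement $\delta$ of the potentials then changes the fired mass by about $\delta t^{-1/(2q)}$. An $L^p$ kernel transmits at most a fraction $Ct^{1-1/p}$ of this mass within time $t$. The gain around the loop is thus bounded as $t\downarrow0$ when

$$
\frac1p+\frac1{2q}\le1. \tag{1.2}
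$$

We prove that (1.2) is the exact condition for $1<q<\infty$, including the case of equality.

### 1.3 Randomness beyond the common noise

Compactness arguments with common noise produce limits that may depend on additional randomness. The relaxed solutions of [16] and the weak solutions of [10] allow for this, and [10] observes that it cannot be excluded for general McKean–Vlasov equations. In [8], it is excluded by pathwise uniqueness.

When (1.2) fails, we show that the additional randomness can be unavoidable. This happens with additive noise and a smooth increasing response to the rate, whose Lipschitz constant is as small as we like. The network implements a recursion

$$
b_{n-1}=b_n\zeta_n,\qquad b_n\in\{-1,1\}, \tag{1.3}
$$

along times $t_n\downarrow0$, where the $\zeta_n$ are independent signs read from $W^0$. The fact that such a recursion has no solution adapted to its noise goes back to Tsirelson [20]; see Yor [21] for the discrete-time theory. Our task is to realize it through Lipschitz feedback, and to show that nothing else is left undetermined.

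### 1.4 Key contributions and overview of our approach

We freeze the common noise, as in [15], and view each neuron as a function of its input path, in the spirit of Tanaka's pathwise approach (see [6]). This reduces the SPDE to a fixed point problem for one scalar function.

The main estimate bounds the change in the law of a firing time in *total variation*, around an arbitrary continuous input. Related results on boundary perturbations [2, 17, 18] concern crossing probabilities. Our proof uses the log-concavity of a killed Gaussian density, which controls the variation of that density however rough the input is.

For the counterexample, we arrange the initial mass in clusters that accumulate at the threshold. The input sweeps these across the threshold one at a time. The firing time of each cluster records the current displacement of the population, and the singular kernel allows the input to respond to this record. Two clusters suffice for one step of (1.3).

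## 2 Main results

Fix $T>0$, $\sigma>0$, $\rho\in[0,1)$ and $\mu\ge0$. Neuron $i$ starts from $X^i_0$ and follows (1.1) while $X^i_t<0$. When it reaches $0$ for the $k$-th time, at time $\tau^i_k$, it stays there for a refractory period $\varsigma^i_k$ and then restarts from $-\xi^i_k$. We set

$$
\nu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}\mathbf 1_{\{X^i_t<0\}},\qquad F^N_t=\frac1N\sum_{i=1}^N\sum_{k\ge1}\mathbf 1_{\{\tau^i_k\le t\}}.
$$

This is the particle system of [8], with a leaky drift and constant noise coefficients.

### 2.1 Assumptions and Notation

Let $\mathbf M$ be the space of sub-probability measures on $(-\infty,0]$ with finite first moment, with the metric

$$
d_0(\nu,\tilde\nu)=\sup\{|\langle\nu-\tilde\nu,\psi\rangle|:\ \|\psi\|_{\rm Lip}\le1,\ |\psi(0)|\le1\}.
$$

**Assumption 2.1 (Structural assumptions).**

1. (Input) The function $g:[0,T]\times\mathbf M\times\mathbb R\to\mathbb R$ is Borel, $g(\cdot,0,0)$ is bounded, and $|g(t,\nu,f)-g(t,\tilde\nu,\tilde f)|\le C(d_0(\nu,\tilde\nu)+|f-\tilde f|)$.
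2. (Transmission) The kernel $\mathfrak K$ is a probability density on $(0,\infty)$.
3. (Random inputs) The Brownian motions and the variables $X^i_0,\varsigma^i_k,\xi^i_k$ are mutually independent. Each $X^i_0$ has law $\nu_0$ on $(-\infty,0)$, with finite first moment. Each $\varsigma^i_k$ has a bounded density $p_{\rm ref}$ on $(0,\infty)$. Each $-\xi^i_k$ has law $\mu_{\rm res}$, supported in $[-R,-\gamma]$ for some $R\ge\gamma>0$.

The limiting SPDE, started from $\nu_0$, is

$$
\begin{aligned}
\mathrm d\langle\nu_t,\phi\rangle={}&\big\langle\nu_t,(g(t,\nu_t,\mathfrak f_t)-\mu x)\phi'+\tfrac{\sigma^2}2\phi''\big\rangle\mathrm dt+\sigma\rho\langle\nu_t,\phi'\rangle\,\mathrm dW^0_t\\
&+\langle\mu_{\rm res},\phi\rangle\mathfrak r_t\,\mathrm dt-\phi(0)\,\mathrm dF_t
\end{aligned} \tag{2.1}
$$

for all Schwartz functions $\phi$, where $\mathfrak f=\mathfrak K*\mathrm dF$ and $\mathfrak r=p_{\rm ref}*\mathrm dF$.

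A *solution* is a càdlàg pair $(\nu,F)$ that satisfies (2.1) and is adapted to a filtration in which $W^0$ is a Brownian motion. We require that $\nu_t\in\mathbf M$, that $\sup_t\langle\nu_t,|x|\rangle<\infty$ almost surely, and that $F$ is non-decreasing with $F_0=0$. This class contains the uniqueness class of [8, Assumption 2.2]. A solution is *strong* if it is almost surely a function of $W^0$. Convergence in law refers to the Skorokhod space. Finally, we write

$$
K(t)=\int_0^t\mathfrak K(s)\,\mathrm ds,\qquad G(z)=\int\Big(1\wedge\frac z{|x|}\Big)\nu_0(\mathrm dx).
$$

### 2.2 The Threshold for a Strong Mean-Field Limit

Integrability of the kernel is enough for existence, and it confines any loss of uniqueness to time zero.

**Theorem 2.2 (Existence and absence of branching).** *Let Assumption 2.1 hold. The laws of $(\nu^N,F^N,W^0)$ are tight, and every limit point is a solution of (2.1). If two solutions driven by the same $W^0$ agree on $[0,t_0]$ for some $t_0>0$, then they agree on $[0,T]$.*

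Uniqueness at time zero follows from a joint condition on the kernel and the initial law.

**Theorem 2.3 (Uniqueness and mean-field limit).** *Let Assumption 2.1 hold, and suppose that*

$$
\int_0^1K(t)\,G(\sqrt t)\,t^{-3/2}\,\mathrm dt<\infty. \tag{2.2}
$$

*Then (2.1) has a pathwise unique solution, this solution is strong, and almost surely*

$$
\sup_{t\le T}\big(d_0(\nu^N_t,\nu_t)+|F^N_t-F_t|\big)\to0 .
$$

*Condition (2.2) holds if $\mathfrak K\in L^p$ and $\nu_0$ has a density in $L^q$, where $1<q<\infty$ and $1/p+1/(2q)\le1$.*

Our main result is the following counterexample.

**Theorem 2.4 (One additional coin).** *Let $1\le q<\infty$, $0<a<1/(2q)$ and $0<\varepsilon\le1$. Take $\mu=0$ and*

$$
\mathfrak K(t)=t^{a-1}e^{-t}/\Gamma(a).
$$

*There are a probability density $V_0\in L^q$, supported in $[-2,0]$ and smooth on $(-\infty,0)$, and an input $g=g(t,f)\in C^\infty([0,T]\times\mathbb R)$ with*

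$$
g\ge0,\qquad g(t,0)=0,\qquad 0\le\partial_fg\le\varepsilon,
$$

*such that the following hold for every $\sigma>0$, every $\rho\in(0,1)$, and all $p_{\rm ref},\mu_{\rm res}$ as in Assumption 2.1.*

1. *There are Borel maps $Q^+$ and $Q^-$ such that every solution has the form $(\nu,F)=Q^\chi(W^0)$, where $\chi$ is uniform on $\{+,-\}$ and independent of $W^0$. Almost surely, the spike counts in $Q^+(W^0)$ and $Q^-(W^0)$ do not coincide on any interval $[0,t]$ with $t>0$.*
2. *The solution is unique in law, and $(\nu^N,F^N,W^0)$ converges to this law. There is no strong solution, and pathwise uniqueness fails.*
3. *There are $c,C>0$ such that, for all $z>0$ and $x_1<x_2\le0$,*

$$
\mathbb E\sup_{t\le T}\nu_t(-\infty,-z)\le Ce^{-cz^2},\qquad \mathbb E\int_0^T\nu_t(x_1,x_2)\,\mathrm dt\le C(x_2-x_1)(1\wedge|x_1|).
$$

Part 3 gives the tail, boundary and concentration conditions of [8, Assumption 2.2]. The support and mass-balance conditions there hold for every solution. Now take $q=2$ and $p_{\rm ref}\in W^{1,1}_0$. The example then meets every hypothesis of [8] except $\mathfrak K\in W^{1,1}_0$, and the conclusions of Theorems 2.5 and 2.6 of that paper fail.

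**Corollary 2.5 (Sharp threshold).** *Let $1\le p\le\infty$, $1<q<\infty$ and $0<\rho<1$. Consider all models (1.1) that satisfy Assumption 2.1 with $\mathfrak K\in L^p$ and an initial density in $L^q$. The following are equivalent:*

1. *$1/p+1/(2q)\le1$;*
2. *pathwise uniqueness holds for all these models;*
3. *all these models have a strong solution.*

*For $q=2$, the condition is $p\ge4/3$.*

*Proof.* Theorem 2.3 shows that 1 implies 2 and 3. If 1 fails, choose $a\in(1-1/p,\,1/(2q))$. The gamma kernel with this shape is in $L^p$, and Theorem 2.4 applies. ∎

*Remark 2.6.* The threshold is sharp for the class of inputs in Assumption 2.1. Our example uses both the time dependence and the nonlinearity that [8] permits, and we do not know whether the linear input $g=\alpha f$ can be ill-posed. The positive results do not cover state-dependent $\sigma$ or $\rho$. When $\rho=0$, Proposition 3.3 always provides a deterministic solution, so the failure of strong existence is caused by the common noise.

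### 2.3 Overview of the rest of the paper

Section 3 gives the pathwise formulation and proves tightness. Section 4 establishes the total variation estimate and completes the proofs of Theorems 2.2 and 2.3. Section 5 proves Theorem 2.4. Assumption 2.1 is in force throughout.

## 3 Pathwise Characterization of Solutions and Limit Points

### 3.1 A Single Neuron with a Given Input

Let $\mathcal C$ be the space of continuous functions on $[0,T]$ that vanish at $0$, and write $\|h\|_t=\sup_{u\le t}|h_u|$. For a Brownian motion $W$ independent of $W^0$, put

$$
w_t=\sigma\rho\int_0^te^{\mu u}\,\mathrm dW^0_u,\qquad B_t=\sigma\sqrt{1-\rho^2}\int_0^te^{\mu u}\,\mathrm dW_u .
$$

Multiplication by $e^{\mu t}$ removes the leak and preserves the threshold. Given a deterministic input $h\in\mathcal C$, a neuron activated at time $r$ with potential $x<0$ has potential $e^{-\mu t}Z_t$ until time $\tau$, where

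$$
Z_t=e^{\mu r}x+B_t-B_r+h_t-h_r,\qquad \tau=\inf\{t\in[r,T]:Z_t\ge0\}, \tag{3.1}
$$

and $\inf\emptyset=\infty$. Let $\pi^h_{r,x}$ be the law of $\tau$ restricted to $[r,T]$. Let $\kappa^h_{r,x,t}$ be the law of $e^{-\mu t}Z_t$ on the event $\{\tau>t\}$.

**Lemma 3.1 (Strict crossing).** *For every $t\in(r,T]$, we have $\mathbb P[\max_{[r,t]}Z=0]=0$. Consequently, $\pi^h_{r,x}$ has no atoms, and almost surely on $\{\tau<\infty\}$ the process $Z$ takes positive values arbitrarily soon after $\tau$.*

*Proof.* On $[r,t]$, write $B_u-B_r$ as $c_u(B_t-B_r)$ plus an independent Gaussian bridge, where $c_u>0$ for $u>r$. Condition on the bridge. If the maximum is zero for one value of $B_t-B_r$, it is attained at some $u>r$, so it is positive for every larger value. Hence it vanishes for at most one value. Applying this at rational times gives the last assertion. ∎

Let $\omega=(X_0,B,(\varsigma_k),(\xi_k))$ collect the randomness of one neuron. Concatenating passages (3.1) and refractory periods gives a trajectory $X^h(\omega)$ with spike times $\tau_k$. Define

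$$
\nu^h_t=\mathbb P[X^h_t\in\cdot\,,\,X^h_t<0],\qquad F^h_t=\sum_{k\ge1}\mathbb P[\tau_k\le t],
$$

and let $\mathfrak f^h=\mathfrak K*\mathrm dF^h$ and $\mathfrak r^h=p_{\rm ref}*\mathrm dF^h$. The number of active periods in $[0,T]$ is at most

$$
J=1+\#\{k\ge1:\varsigma_1+\dots+\varsigma_k\le T\},
$$

which is integrable and independent of $(X_0,B)$. Thus $F^h$ and $\mathfrak r^h$ are bounded uniformly in $h$. We also have

$$
|X^h_t|\le|X_0|+R+2\|B\|_T+2\|h\|_t. \tag{3.2}
$$

Since $\tau_k$ is independent of $(\varsigma_k,\xi_k)$, the strong Markov property gives the renewal equations

$$
\begin{aligned}
\mathrm dF^h&=\int\pi^h_{0,x}\,\nu_0(\mathrm dx)+\int_0^T\!\!\int\pi^h_{r,x}\,\mu_{\rm res}(\mathrm dx)\,\mathfrak r^h_r\,\mathrm dr,\\
\nu^h_t&=\int\kappa^h_{0,x,t}\,\nu_0(\mathrm dx)+\int_0^t\!\!\int\kappa^h_{r,x,t}\,\mu_{\rm res}(\mathrm dx)\,\mathfrak r^h_r\,\mathrm dr.
\end{aligned} \tag{3.3}
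$$

For a fixed path $w\in\mathcal C$, we define the set of self-consistent cumulative inputs by

$$
\mathcal S(w)=\{\Lambda\in\mathcal C:\Lambda=\mathcal T(w+\Lambda)\},\qquad \mathcal T(h)_t=\int_0^te^{\mu u}g(u,\nu^h_u,\mathfrak f^h_u)\,\mathrm du .
$$

### 3.2 Representation of the Solutions

**Proposition 3.2.** *A pair $(\nu,F)$ is a solution of (2.1) if and only if $(\nu,F)=(\nu^{w+\Lambda},F^{w+\Lambda})$ for an adapted process $\Lambda$ with $\Lambda\in\mathcal S(w)$ almost surely.*

*Proof.* Given such a $\Lambda$, take an independent $\omega$ and let $X=X^{w+\Lambda}(\omega)$. Apply Itô's formula to $\phi(X_t)\mathbf 1_{\{X_t<0\}}$, which jumps by $-\phi(0)$ at a spike and by $\phi(-\xi_k)$ at a reset. Averaging over $\omega$ gives (2.1).

Conversely, let $(\nu,F)$ be a solution. Put $\Lambda_t=\int_0^te^{\mu u}g(u,\nu_u,\mathfrak f_u)\,\mathrm du$ and $h=w+\Lambda$. By a cutoff argument and the first moment bound, (2.1) extends to the time-dependent test functions $\phi_t(x)=\exp(i\lambda e^{\mu t}x)$. The leak cancels with the time derivative, so $A_t=\langle\nu_t,\phi_t\rangle$ satisfies

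$$
\mathrm dA_t=A_t\big(i\lambda\,\mathrm dh_t-\tfrac12\lambda^2\sigma^2e^{2\mu t}\mathrm dt\big)+\langle\mu_{\rm res},\phi_t\rangle\mathfrak r_t\,\mathrm dt-\mathrm dF_t .
$$

By the product rule, multiplication by $\exp(-i\lambda h_t+\frac12\lambda^2\operatorname{Var}B_t)$ removes the first term. We use this for rational $\lambda$ and invert the Fourier transform. Almost surely, for all $r\le t$,

$$
\nu_t=\nu_rP_{r,t}+\int_r^t\mu_{\rm res}P_{u,t}\,\mathfrak r_u\,\mathrm du-\int_{(r,t]}\delta_0P_{u,t}\,\mathrm dF_u, \tag{3.4}
$$

where $P_{r,t}(x,\cdot)$ is the law of $e^{-\mu t}Z_t$ in (3.1), without killing.

Fix such a realization, a partition of $[0,t]$, and $\delta\ge0$. Propagate $\nu_0$ and the source $\mu_{\rm res}\mathfrak r_u\,\mathrm du$ by $P$, removing the mass in $(-\delta,\infty)$ at each positive partition point. Call the resulting measure at time $t$ by $m^\delta$. Iterating (3.4) gives two bounds. First, $\nu_t\le m^0$, since $\mathrm dF\ge0$ and $\nu$ is supported in $(-\infty,0]$. Second, $\nu_t\ge m^\delta-e^\delta$ for a positive measure $e^\delta$ of mass at most

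$$
F_T\sup\{P_{u,u'}(0,(-\infty,-\delta]):0\le u'-u\le\text{mesh}\}.
$$

For $\delta>0$, this mass tends to zero with the mesh.

Refine the partition, and then let $\delta\downarrow0$. By Lemma 3.1, the two bounds have the same limit. We obtain the second equation of (3.3), with $(\nu,\mathfrak r)$ in place of $(\nu^h,\mathfrak r^h)$. Comparing total masses with (3.4) gives the first equation for $(F,\mathfrak r)$. That equation is linear in $F$, and it has only one solution by Grönwall's inequality, since $p_{\rm ref}$ is bounded. Hence $(\nu,F)=(\nu^h,F^h)$ and $\Lambda\in\mathcal S(w)$. ∎

### 3.3 Tightness of the Finite Particle System

Let $\omega^i$ be the randomness of neuron $i$. The particle system can be written as

$$
X^i=X^{w+\Lambda^N}(\omega^i),\qquad \Lambda^N_t=\int_0^te^{\mu u}g(u,\nu^N_u,\mathfrak f^N_u)\,\mathrm du .
$$

Between consecutive spikes and resets, this is a scalar differential equation for $\Lambda^N$, Lipschitz in the unknown and integrable in time. There are finitely many such events. Thus $\Lambda^N$ is uniquely defined for every $w\in\mathcal C$, and it is a Borel non-anticipating function of $w$.

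**Proposition 3.3 (Compactness).** *The paths $(\nu^h,F^h)$ are continuous, and the maps $h\mapsto(\nu^h,F^h)$ and $\mathcal T$ are continuous in the uniform metrics. For almost every $(\omega^i)$ and every $w\in\mathcal C$, the sequence $(\Lambda^N)$ is relatively compact in $\mathcal C$. Along any subsequence with $\Lambda^N\to\Lambda$, we have $\Lambda\in\mathcal S(w)$ and $(\nu^N,F^N)\to(\nu^{w+\Lambda},F^{w+\Lambda})$ uniformly.*

*Proof.* Let $P_N$ be probability measures converging weakly to the law of $\omega$, under which $J+|X_0|+\|B\|_T$ is uniformly integrable. Let $h^N\to h$ and $t_N\to t$. By Lemma 3.1, for almost every $\omega$, all threshold crossings of $X^h(\omega)$ are strict, and neither $t$ nor $T$ is a spike or reset time.

For such an $\omega$ and any $\omega_N\to\omega$, induction over the active periods shows that the spike and reset times of $X^{h^N}(\omega_N)$ converge to those of $X^h(\omega)$. The potential, activity indicator and spike count at time $t_N$ therefore converge too. By the extended continuous mapping theorem [12, Theorem 4.27], their joint law under $P_N$ converges weakly.

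Together with (3.2) and uniform integrability, this shows that the pair $(\nu,F)$ computed from $(P_N,h^N)$ converges at $t_N$ to $(\nu^h_t,F^h_t)$. As $(t_N)$ was arbitrary, the limit is continuous and the convergence is uniform. The rates converge in $L^1$, since for every $\mathfrak K_1\in C^1_c(0,\infty)$,

$$
\|\mathfrak K*\mathrm d(F-F^h)\|_{L^1(0,T)}\le\|\mathfrak K-\mathfrak K_1\|_1(F_T+F^h_T)+T\|\mathfrak K_1'\|_1\|F-F^h\|_T .
$$

Taking $P_N$ constant proves the continuity statements. The empirical measures of $(\omega^i)$ almost surely satisfy the hypotheses on $P_N$, by the law of large numbers. This identifies the subsequential limits.

Finally, $F^N_T$ is bounded on the same event, and

$$
\int_s^t\mathfrak f^N_u\,\mathrm du\le F^N_T\sup_{r\ge0}\big(K(r+t-s)-K(r)\big).
$$

By (3.2) and Grönwall's inequality, $(\Lambda^N)$ is bounded and equicontinuous. ∎

We can now prove the first assertion of Theorem 2.2. Almost sure equicontinuity implies that the laws of $(W^0,\Lambda^N)$ are tight. Proposition 3.3 also shows that $\|\Lambda^N-\mathcal T(w+\Lambda^N)\|_T$ and the uniform distance from $(\nu^N,F^N)$ to $(\nu^{w+\Lambda^N},F^{w+\Lambda^N})$ tend to zero almost surely. Thus every limit point satisfies $\Lambda\in\mathcal S(w)$. The increments of $W^0$ after time $t$ are independent of $(W^0,\Lambda^N)$ up to time $t$, and this property passes to the limit. Proposition 3.2 therefore applies.

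## 4 Uniqueness of the SPDE

### 4.1 A Total Variation Estimate for the Firing Time

Let $h\in\mathcal C$ and $\tilde h=h+\int_0^\cdot\eta_u\,\mathrm du$, where $\eta\in L^1(0,T)$. We measure the perturbation by

$$
I_r(t)=\int_r^t\frac{|\eta_u|}{\sqrt{u-r}}\,\mathrm du,\qquad I(t)=I_0(t).
$$

**Lemma 4.1 (Stability of one passage).** *Let $0\le r<t\le T$ and $x<0$. For an interval $A\subset[r,t]$, set*

$$
D=\Big(\inf_{u\in A}|e^{\mu r}x+h_u-h_r|-\int_0^t|\eta_u|\,\mathrm du\Big)^+ .
$$

*Then, with $C$ depending only on $\sigma,\rho,\mu,T$,*

$$
|\pi^h_{r,x}-\pi^{\tilde h}_{r,x}|(A)\le Ce^{-D/\sqrt t}\,I_r(t), \tag{4.1}
$$

$$
d_0(\kappa^h_{r,x,t},\kappa^{\tilde h}_{r,x,t})\le C\big(1+|x|+\|h\|_T+\|\eta\|_1\big)I_r(t). \tag{4.2}
$$

*Proof.* **Step 1: reduction to one jump.** Neither firing law has atoms. For (4.1), it therefore suffices to compare $\mathbb E\phi(\tau)$ for continuous $\phi$ with $|\phi|\le1$ and support in the interior of $A$. We set $\phi(\infty)=0$. Take a partition $r=u_0<\dots<u_m=t$ and put

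$$
\delta_i=\int_{u_{i-1}}^{u_i}\eta_u\,\mathrm du,\qquad h^i=h+\sum_{j\le i}\delta_j\mathbf 1_{[u_j,T]} .
$$

We take the mesh small enough that $|\delta_i|\le1\wedge\sqrt t$. Definition (3.1) makes sense for these inputs. By Lemma 3.1, the value of $\mathbb E\phi(\tau)$ for $h^m$ tends to its value for $\tilde h$ as the mesh tends to zero.

The inputs $h^{i-1}$ and $h^i$ agree before $u_i$, and both have the increments of $h$ afterwards. Under $h^{i-1}$, let $V$ be the density of $Z_{u_i}$ on the event $\{Z_u<0\text{ for all }u\in[r,u_i)\}$. Define

$$
U(y)=\mathbb E\,\phi\big(\inf\{u\ge u_i:y+B_u-B_{u_i}+h_u-h_{u_i}\ge0\}\big).
$$

Replacing $h^{i-1}$ by $h^i$ changes $\mathbb E\phi(\tau)$ by

$$
\int\big(V(y-\delta_i)-V(y)\big)U(y)\,\mathrm dy. \tag{4.3}
$$

**Step 2: the variation of $V$.** We use the following facts from [1]. Gaussian measures are log-concave. Restriction to a convex Borel set and continuous affine images preserve log-concavity. An absolutely continuous log-concave measure on $\mathbb R$ has a log-concave density.

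The survival event is convex in $B$. Hence $V$ is log-concave, and in particular unimodal. It is also bounded by the Gaussian density with mean $y_i=e^{\mu r}x+h^{i-1}_{u_i}-h_r$ and variance $\operatorname{Var}(B_{u_i}-B_r)\asymp u_i-r$. Put $\Theta(y)=e^{|y-y_i|/\sqrt t}$. Integrating by parts on each side of a mode gives

$$
\int\Theta\,|\mathrm dV|\le2\|\Theta V\|_\infty+\int|\Theta'|V\,\mathrm dy\le\frac C{\sqrt{u_i-r}} . \tag{4.4}
$$

**Step 3: localization.** The integrand in (4.3) vanishes for $y>|\delta_i|$. If $y\le|\delta_i|$ and the hitting time in the definition of $U(y)$ equals some $u\in A$, then

$$
0\le y+B_u-B_{u_i}+h_u-h_{u_i}\le|\delta_i| .
$$

It follows that

$$
|e^{\mu r}x+h_u-h_r|\le|y-y_i|+2\|B\|_t+\sum_{j\le i}|\delta_j|,
$$

and so $D\le|y-y_i|+2\|B\|_t$. Since $\mathbb Ee^{2\|B\|_t/\sqrt t}\le C$, we obtain $|U(y)|\le Ce^{-D/\sqrt t}\Theta(y)$.

The weight $\Theta$ changes by at most a factor $e$ over a distance $|\delta_i|$. By (4.4), the absolute value of (4.3) is therefore at most $Ce^{-D/\sqrt t}|\delta_i|(u_i-r)^{-1/2}$. Summing over $i$ proves (4.1).

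For (4.2), replace $\phi(\tau)$ by $\psi(e^{-\mu t}Z_t)\mathbf 1_{\{\tau>t\}}$, with $\psi$ as in the definition of $d_0$. Then $|U|\le C\Theta$ for the weight $\Theta(y)=1+|y|+\|h\|_T$. The estimate (4.4) holds for this weight with the additional factor in (4.2), and the rest of the argument is unchanged. ∎

### 4.2 Comparison of Two Solutions

Fix $w\in\mathcal C$ and $\Lambda,\tilde\Lambda\in\mathcal S(w)$. Put $h=w+\Lambda$, $\tilde h=w+\tilde\Lambda$ and $\eta=\tilde\Lambda'-\Lambda'$. Write $(\nu,F)$ and $(\tilde\nu,\tilde F)$ for the corresponding pairs, and set

$$
\Delta(t)=|\mathrm dF-\mathrm d\tilde F|([0,t]),\qquad G^*_t=G\Big(\sqrt t+\|h\|_t+\int_0^t|\eta|\Big)\le1 .
$$

Constants in the rest of this section may depend on $w,\Lambda,\tilde\Lambda$.

**Lemma 4.2.** *For $0<t\le T$,*

$$
\Delta(t)\le C(G^*_t+t)I(t),\qquad d_0(\nu_t,\tilde\nu_t)\le CI(t). \tag{4.5}
$$

*If $\Lambda=\tilde\Lambda$ on $[0,t_0]$, where $0\le t_0<t$, then*

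$$
\int_{t_0}^t|\eta|\le C\big(t-t_0+K(t-t_0)(G^*_t+t)\big)I(t). \tag{4.6}
$$

*If this holds with $t_0>0$, then $\Lambda=\tilde\Lambda$ on $[0,T]$.*

*Proof.* Subtract the first equations of (3.3) for $h$ and $\tilde h$. For $z\ge0$, we have

$$
e^{-(|x|-z)^+/\sqrt t}\le1\wedge\frac{z+\sqrt t}{|x|}.
$$

By (4.1) with $z=\|h\|_t+\int_0^t|\eta|$, first spikes contribute at most $CG^*_tI(t)$ to $\Delta(t)$. Changing the firing law after a reset contributes at most

$$
C\int_0^tI_r(t)\,\mathrm dr=2C\int_0^t\sqrt u\,|\eta_u|\,\mathrm du\le2CtI(t).
$$

Changing the reset rate contributes at most $C\int_0^t\Delta$, since $|\mathfrak r_r-\tilde{\mathfrak r}_r|\le\|p_{\rm ref}\|_\infty\Delta(r)$. Grönwall's inequality gives the first bound in (4.5). The second follows from the same decomposition and (4.2).

If $F=\tilde F$ on $[0,t_0]$, then $\int_{t_0}^t|\mathfrak f-\tilde{\mathfrak f}|\le K(t-t_0)\Delta(t)$. The Lipschitz condition on $g$ now gives (4.6).

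If $t_0>0$, then $I(t)\le t_0^{-1/2}\int_{t_0}^t|\eta|$. Since $K(0+)=0$, (4.6) forces $\eta=0$ just after $t_0$. Thus the maximal interval of agreement cannot end in $(0,T)$. ∎

Together with Proposition 3.2, this completes the proof of Theorem 2.2.

### 4.3 Uniqueness at Time Zero – Proof of Theorem 2.3

For $2^{-j}\le T$, put

$$
\varepsilon_j=2^{-j/2}+2^{j/2}K(2^{-j})G(2^{-j/2}),\qquad M_j=1+2^{j/2}\|w\|_{2^{-j}} .
$$

Since $K(t)G(\sqrt t)$ is non-decreasing, (2.2) implies $\sum\varepsilon_j<\infty$. The expectations $\mathbb EM_j$ are bounded, so $\sum\varepsilon_jM_j<\infty$ almost surely. Fix a path $w$ with this property, and let $\Lambda,\tilde\Lambda\in\mathcal S(w)$.

We first bound each solution separately. Let $t=2^{-j}$ and $l_j=2^{j/2}\int_0^t|\Lambda'|$. The growth of $g$ gives $\int_0^t|\Lambda'|\le Ct+CK(t)F_t$. Also, $\nu_0([-z,0))\le G(z)$ and $G(\lambda z)\le(1+\lambda)G(z)$. Hence (3.3) gives

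$$
F_t\le\mathbb E\,G(\|B\|_t+\|h\|_t)+Ct\le CG(\sqrt t)(M_j+l_j)+Ct .
$$

Thus $l_j\le C\varepsilon_j(M_j+l_j)$, and so $l_j\le C\varepsilon_jM_j$ for large $j$. The same holds for $\tilde\Lambda$. Consequently, for large $n$,

$$
I(2^{-n})\le\sum_{j\ge n}2^{(j+1)/2}\int_0^{2^{-j}}|\eta|<\infty,
$$

and $G^*_{2^{-j}}\le CM_jG(2^{-j/2})$ for $j\ge n$. Inserting (4.6), with $t_0=0$, into this sum yields

$$
I(2^{-n})\le C\,I(2^{-n})\sum_{j\ge n}\varepsilon_jM_j .
$$

Therefore $I(2^{-n})=0$ for large $n$, and $\Lambda=\tilde\Lambda$ by Lemma 4.2.

Propositions 3.2 and 3.3 now give pathwise uniqueness and almost sure convergence. Fixing one typical sequence $(\omega^i)$ exhibits $\Lambda=\lim\Lambda^N$ as a Borel non-anticipating function of $w$. Hence the solution is strong.

It remains to verify (2.2) under (1.2). Let $V_0\in L^q$ be the initial density. The function

$$
H(z)=\frac{G(z)}z=\frac1z\int_0^zV_0(-x)\,\mathrm dx+\int_z^\infty\frac{V_0(-x)}x\,\mathrm dx
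$$

belongs to $L^q(0,\infty)$, by Hardy's inequality and its dual. It is non-increasing, so $zH(z)^q\le\|H\|_q^q$. Therefore

$$
\int_0^1H(\sqrt t)^{2q}\,\mathrm dt=2\int_0^1zH(z)^{2q}\,\mathrm dz\le2\|H\|_q^{2q}.
$$

Condition (1.2) forces $p>1$, so $K(t)/t$ belongs to $L^p$ by Hardy's inequality. The integrand in (2.2) equals $(K(t)/t)H(\sqrt t)$, and Hölder's inequality finishes the proof. ∎

## 5 A Network with No Strong Mean-Field Limit

We now work in the setting of Theorem 2.4. The kernel is decreasing, and on $(0,1]$ it satisfies $\mathfrak K\asymp t^{a-1}$, $|\mathfrak K'|\asymp t^{a-2}$ and $\mathfrak K''\asymp t^{a-3}$.

### 5.1 Construction of the Initial Density and the Input

Since $a<1/(2q)$, we can choose $\theta$ and $\beta$ with

$$
\frac12-\frac1{2q}<\theta<\frac12-a,\qquad \frac12<\beta<1-a-\theta. \tag{5.1}
$$

Define the scales

$$
t_n=e^{-2n^2/\theta},\qquad \ell_n=\sqrt{t_n},\qquad u_n=e^{-n}t_n,\qquad L_n=e^n .
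$$

Then $\ell_{n+1}\le e^{-4n}\ell_n$, and every factor $e^{O(n)}$ is $t_n^{o(1)}$. We use the scales $n\ge n_*$, where $n_*$ is large and depends only on $q,a,\varepsilon,T$.

Each scale has two *stages* $(n,i)$. Their starting times $s$, reference displacements $c$ and masses $m$ are

$$
\begin{aligned}
s_{n,1}&=t_n, & c_{n,1}&=0, & m_{n,1}&=t_n^\theta,\\
s_{n,2}&=t_n+2u_n,\quad & c_{n,2}&=(2L_n+2n)\ell_n,\quad & m_{n,2}&=e^{2n}t_n^\theta .
\end{aligned}
$$

When a stage is fixed, we omit the indices from $s,c,m,\ell,u,L$. The stage consists of a *sweep window* $[s,s+u]$ and a *response window* $[s+u,s+2u]$. All four windows of scale $n$ lie in $[t_n,2t_n]$.

**The initial density.** Let $Y$ be a symmetric random variable with a smooth density supported in $[-1,1]$. The *cluster* of a stage has mass $m$ and is distributed as $-c-L\ell+\ell Y$. We place the remaining mass smoothly in $[-2,-1]$. The $L^q$ norm of a cluster is

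$$
Cm\ell^{1/q-1}=t_n^{\theta-1/2+1/(2q)+o(1)},
$$

so $V_0\in L^q$ by (5.1). Moving away from the threshold, the clusters appear in the order $\dots,(n+1,2),(n,1),(n,2),(n-1,1),\dots$. Since $m_{n+1,2}=e^{-2n}m_{n,1}$ and $m_{n,1}=e^{-2n}m_{n,2}$, the clusters nearer to the threshold than a given one have total mass

$$
O(e^{-2n}m). \tag{5.2}
$$

**The input.** Let $S$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\varphi\in C_c^\infty(0,1)$ be a probability density, symmetric about $1/2$ and equal to $2$ on $[1/3,2/3]$. On the sweep window, set

$$
g(t,f)=\frac{2L\ell}u\,\varphi\Big(\frac{t-s}u\Big)\,S(t_n^\beta f-2). \tag{5.3}
$$

If $f\ge3t_n^{-\beta}$ throughout, the sweep produces the displacement $2L\ell$. On the middle third of the window, the displacement so far is then $L\ell+v(t-\bar s)$, where

$$
v=4L\ell/u,\qquad \bar s=s+u/2 .
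$$

On the response window, set

$$
g(t,f)=\frac\ell u\,\varphi\Big(\frac{t-s-u}u\Big)\,\Psi\big(\hat y(t,f)\big),\qquad
\hat y(t,f)=\frac v\ell\cdot\frac{m\mathfrak K(t-\bar s)-f}{m|\mathfrak K'(t-\bar s)|}. \tag{5.4}
$$

Here $\Psi=\Psi_{n,i}$ is the non-increasing function given by

$$
\Psi_{n,1}(y)=2\sum_{k=1-n}^nS\big(n^2(2k-y)\big),\qquad \Psi_{n,2}(y)=\frac{\ell_{n-1}}{\ell_n}\,S\big(n^2(1-y)\big).
$$

Outside the windows, set $g=0$. Both functions $\Psi$ are constant on each interval $[k+n^{-2},k+1-n^{-2}]$ with $k\in\mathbb Z$. On these intervals,

$$
\Psi_{n,1}(y)=2n-2\lfloor y/2\rfloor\quad\text{if }|y|<2n,\qquad \Psi_{n,2}(y)=\frac{\ell_{n-1}}{\ell_n}\mathbf 1_{\{y<1\}} . \tag{5.5}
$$

We will see that $\hat y$ recovers the displacement of the population, in units of $\ell$. The first stage then reduces this displacement modulo $2$, and the second copies its integer part to the next scale.

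We check the stated properties of $g$. It is non-negative and non-decreasing in $f$, and

$$
|\partial_f\hat y|\asymp\frac L{mu^{a-1}}=t_n^{1-a-\theta+o(1)} . \tag{5.6}
$$

Hence $\partial_fg\le t_n^{\beta-1/2+o(1)}$ on sweep windows and $\partial_fg\le t_n^{1/2-a-\theta+o(1)}$ on response windows. By (5.1), both bounds are at most $\varepsilon$ when $n_*$ is large.

If $f\le t_n^{-\beta}$, then $f\le m\mathfrak K(t-\bar s)/2$ on the response window. There $\hat y(t,f)$ is at least a constant multiple of $L$, so $\Psi(\hat y)=0$. Thus $g(t,f)=0$ on all windows of scale $n$ whenever $f\le t_n^{-\beta}$. This gives $g(t,0)=0$. It also shows that $g$ vanishes near every point $(0,f)$, so $g\in C^\infty([0,T]\times\mathbb R)$.

### 5.2 Analysis of a Single Stage

Let $\mathcal W$ be the Borel set of paths $w\in\mathcal C$ such that, for all large $n$,

$$
\|w\|_{2t_n}\le\sqrt n\,\ell_n,\qquad \operatorname{osc}_{[t_n,t_n+4u_n]}w\le e^{-n/4}\ell_n. \tag{5.7}
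$$

By Gaussian tail bounds and the Borel–Cantelli lemma, $\sigma\rho W^0\in\mathcal W$ almost surely. We call a quantity *negligible* if it is $O(\exp(-c'e^{n/2}))$ for some $c'>0$. It remains negligible after multiplication by any fixed power of $t_n$.

Fix $w\in\mathcal W$ and $\Lambda\in\mathcal S(w)$, and let $h=w+\Lambda$. The function $\Lambda$ is non-decreasing and is constant on each $[2t_{n+1},t_n]$. It increases by at most $(4L_n+4n)\ell_n$ over the first three windows of scale $n$, and by at most $\ell_{n-1}$ over the fourth. Hence $0\le\Lambda_{t_n}\le2\ell_n$ for large $n$. For each stage, define

$$
y=\frac{h_s-c}\ell,\qquad \Pi=\frac{\Lambda_{s+2u}-\Lambda_{s+u}}\ell,\qquad A=[s+2u/3,\,s+2u].
$$

On the response window, we split the rate as $\mathfrak f=\mathfrak f^\circ+\mathfrak f^\bullet$, where

$$
\mathfrak f^\circ_t=\int_0^{s+2u/3}\mathfrak K(t-r)\,\mathrm dF_r .
$$

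The remainder $\mathfrak f^\bullet$ is non-negative, and its integral over the response window is at most $\mathrm dF(A)$.

**Lemma 5.1 (The rate records the displacement).** *For all large $n$ and both stages:*

1. *$\mathfrak f\ge3t_n^{-\beta}$ on $[t_n,2t_n]$.*
2. *$|x+h_t|\ge L\ell/2$ for all $t\in A$ and $x\in\operatorname{supp}\nu_0$. Moreover, $\mathrm dF(A)$ is negligible.*
3. *$\hat y(t,\mathfrak f^\circ_t)=y+O(e^{-n/4})$, uniformly on the response window.*

*Proof.* **Part 1.** The cluster $(n+1,1)$ lies in $[-\ell_n,0)$, and $h_{t_n}\ge-\sqrt n\,\ell_n$. A neuron in this cluster has fired by time $t_n$ if $B_{t_n}\ge(1+\sqrt n)\ell_n$. This event has probability at least $e^{-Cn}$. For $t\in[t_n,2t_n]$, we thus have

$$
\mathfrak f_t\ge\mathfrak K(2t_n)F_{t_n}\ge t_n^{a-1+\theta+o(1)},
$$

and (5.1) proves the claim. Both sweeps therefore run at full strength. By (5.7),

$$
|y_{n,1}|\le2+\sqrt n,\qquad y_{n,2}=y_{n,1}+\Pi_{n,1}-2n+O(e^{-n/4}). \tag{5.8}
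$$

Since $0\le\Pi_{n,1}\le4n$, we have $|y|\le3n$ in both stages.

**Part 2.** In the first stage, $h/\ell$ lies between $5L/3-O(n)$ and $2L+O(n)$ on $A$. For $x\in\operatorname{supp}\nu_0$, the number $|x|/\ell$ lies outside $(L+1,3L)$.

In the second stage, $h$ lies between $(11L/3-O(n))\ell$ and $3\ell_{n-1}$ on $A$. The number $|x|$ lies outside $((3L+2n+1)\ell,\,(L_{n-1}-1)\ell_{n-1})$. This proves the separation in both cases.

A first spike in $A$ therefore requires $\|B\|_{2t_n}\ge L\ell/2$. So does a second spike before $2t_n$, since it requires $2\|B\|_{2t_n}+2\|h\|_{2t_n}\ge\gamma$. Hence $\mathrm dF(A)\le\mathbb EJ\cdot\mathbb P[\|B\|_{2t_n}\ge L\ell/2]$, which is negligible.

**Part 3.** Consider the event

$$
\Omega_n=\big\{\|B\|_{2t_n}\le L\ell/4,\ \ \operatorname{osc}_{[t_n,t_n+4u]}B\le e^{-n/4}\ell\big\}.
$$

Its complement has negligible probability. Each spike counted in $\mathfrak f^\circ_t$ has weight at most $\mathfrak K(u/3)$, so the complement makes a negligible contribution.

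On $\Omega_n$, no neuron fires twice before $2t_n$, and no neuron starting beyond the current cluster fires before $s+2u/3$. By (5.2), the nearer clusters contribute $O(e^{-2n}mu^{a-1})$ to $\mathfrak f^\circ_t$. By (5.6), this changes $\hat y$ by $O(e^{-n})$.

It remains to treat a neuron with $X_0=-c-L\ell+\ell Y$. Up to time $s+u/3$, we have $h\le c+(L/3+O(n))\ell$. At time $s+2u/3$, we have $h\ge c+(5L/3-O(n))\ell$. On $\Omega_n$, the firing time $\tau$ therefore lies in the middle third of the sweep. The equation $X_0+B_\tau+h_\tau=0$ then gives

$$
\Xi:=\frac{v(\bar s-\tau)}\ell=y+Y+\frac{B_{t_n}}\ell+O(e^{-n/4}).
$$

Since $\ell/(vu)=1/(4L)$, Taylor's formula yields

$$
\frac v\ell\cdot\frac{\mathfrak K(t-\bar s)-\mathfrak K(t-\tau)}{|\mathfrak K'(t-\bar s)|}=\Xi+O(\Xi^2/L).
$$

By the symmetry of $Y$ and $B$, we have $\mathbb E[\Xi\mathbf 1_{\Omega_n}]=y+O(e^{-n/4})$. Also, $\mathbb E[\Xi^2\mathbf 1_{\Omega_n}]=O(n^2)$. The cluster contributes $m\,\mathbb E[\mathfrak K(t-\tau)\mathbf 1_{\Omega_n}]$ to $\mathfrak f^\circ_t$, so the claim follows from (5.4). ∎

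Suppose that $\operatorname{dist}(y,\mathbb Z)\ge2n^{-2}$ and $n$ is large. By Lemma 5.1 and (5.6), on the response window,

$$
g(t,f)=\frac\ell u\,\varphi\Big(\frac{t-s-u}u\Big)\Psi(y)\qquad\text{whenever }|f-\mathfrak f^\circ_t|\le1. \tag{5.9}
$$

Since $\partial_fg\le1$, it follows that

$$
|\Pi-\Psi(y)|\le\mathrm dF(A)/\ell,\quad\text{which is negligible.} \tag{5.10}
$$

### 5.3 The Recursion and Its Two Solutions

Define

$$
\lambda_n=\frac{\Lambda_{2t_{n+1}}}{\ell_n},\qquad z_n=\frac{w_{t_n}-w_{2t_{n+1}}}{\ell_n},\qquad \zeta_n=-\operatorname{sgn}\sin(\pi z_n),
$$

with $\operatorname{sgn}0=1$. Let $b_n=1$ if $\lambda_n<1/2$, and $b_n=-1$ otherwise. We call $\Lambda\in\mathcal S(w)$ *regular* if

$$
\operatorname{dist}(\lambda_n+z_n,\mathbb Z)\ge3n^{-2}\qquad\text{for all large }n.
$$

We will see in Section 5.4 that adapted solutions are almost surely regular.

**Lemma 5.2 (Recursion).** *If $w\in\mathcal W$ and $\Lambda\in\mathcal S(w)$ is regular, then for all large $n$,*

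$$
\lambda_n=\tfrac12(1-b_n)+O(e^{-n}),\qquad b_{n-1}=b_n\zeta_n .
$$

*Proof.* By (5.7), $y_{n,1}=\lambda_n+z_n+O(e^{-n})$. Thus (5.10) applies to the first stage. With (5.5) and (5.8), it gives

$$
y_{n,2}=y_{n,1}-2\lfloor y_{n,1}/2\rfloor+O(e^{-n/4}). \tag{5.11}
$$

Hence (5.10) also applies to the second stage. The total displacement before the last window of scale $n$ is $O(L_n\ell_n)=O(e^{-n}\ell_{n-1})$. Therefore

$$
\lambda_{n-1}=\mathbf 1_{\{y_{n,2}<1\}}+O(e^{-n})=\mathbf 1_{\{\sin\pi(\lambda_n+z_n)>0\}}+O(e^{-n}).
$$

This proves the first assertion and shows that $b_{n-1}=-\operatorname{sgn}\sin\pi(\lambda_n+z_n)$. By regularity, replacing $\lambda_n$ with $(1-b_n)/2$ does not change this sign. The recursion follows. ∎

For regular $\Lambda$, the products $b_n\zeta_n\zeta_{n-1}\cdots\zeta_{n_*}$ are therefore eventually constant. We call their limit $\chi(w,\Lambda)\in\{-1,1\}$ the *label* of $\Lambda$.

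**Lemma 5.3 (The label determines the solution).** *If $w\in\mathcal W$, then two regular elements of $\mathcal S(w)$ with the same label are equal.*

*Proof.* Let $\Lambda,\tilde\Lambda$ be two such elements, and use the notation of Section 4.2. We have $b_n=\tilde b_n$ for large $n$. By Lemma 5.2 and (5.11), $y-\tilde y=O(e^{-n/4})$ in both stages. Regularity then gives $\Psi(y)=\Psi(\tilde y)$.

Near time zero, $\eta$ vanishes outside the response windows, by Lemma 5.1(1). On a response window, (5.9) gives $\int|\eta|\le\mathrm dF(A)+\mathrm d\tilde F(A)$, which is negligible. Thus $I(2t_n)<\infty$ and $\int_0^{2t_n}|\eta|\le\ell_n$ for large $n$.

We now improve this to a bound proportional to $I(2t_n)$. By (5.9), $\eta$ vanishes on the response window outside the set

$$
\mathcal B=\{t:\mathfrak f^\bullet_t+\tilde{\mathfrak f}^\bullet_t>1\}.
$$

The Lebesgue measure $|\mathcal B|$ is negligible by Markov's inequality. Since $\partial_fg\le1$,

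$$
\int_{s+u}^{s+2u}|\eta|\le|\mathcal B|\,\mathfrak K(u/3)\,\Delta(2t_n)+|\mathrm dF-\mathrm d\tilde F|(A). \tag{5.12}
$$

By (4.5), the first term is at most a negligible multiple of $I(2t_n)$.

For the second term, subtract the renewal equations (3.3) on $A$, and apply (4.1) with $t=2t_n$. There are three contributions.

- For first spikes, Lemma 5.1(2) gives $D\ge(L/2-1)\ell$. Hence the factor $e^{-D/\sqrt t}$ is negligible.
- For the change in the firing law after a reset, we have $D\ge\gamma/2$ and $\int_0^tI_r(t)\,\mathrm dr\le2tI(t)$.
- The change in the reset rate contributes at most $C\Delta(2t_n)\,\mathbb P[\|B\|_{2t_n}\ge\gamma/4]$.

Each is at most a negligible multiple of $I(2t_n)$.

Dividing (5.12) by $\sqrt{t_n}$ and adding the two stages gives $I(2t_n)-I(2t_{n+1})\le\varepsilon_nI(2t_n)$, with $\varepsilon_n$ negligible. Summing over the finer scales, we get

$$
I(2t_n)\le I(2t_n)\sum_{j\ge n}\varepsilon_j .
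$$

Hence $I(2t_n)=0$ for large $n$, and Lemma 4.2 gives $\Lambda=\tilde\Lambda$. ∎

### 5.4 The Additional Coin – Proof of Theorem 2.4

**Part 1.** Consider the pairs $(w,\Lambda)$ such that $w\in\mathcal W$ and $\Lambda\in\mathcal S(w)$ is regular with a prescribed label. They form a Borel set, since $\mathcal T$ is continuous. By Lemma 5.3, projection onto $w$ is injective on this set. The Lusin–Souslin theorem states that an injective Borel map between standard Borel spaces has Borel image and Borel inverse [13, Corollary 15.2]. The two sets are therefore the graphs of Borel maps $\Lambda^+$ and $\Lambda^-$. Extend these maps by zero outside their domains, and let $Q^\pm(W^0)=(\nu^h,F^h)$ for $h=w+\Lambda^\pm(w)$ and $w=\sigma\rho W^0$.

Take any solution, with filtration $(\mathcal F_t)$, and let $\Lambda$ be given by Proposition 3.2. The variable $\lambda_n$ is $\mathcal F_{2t_{n+1}}$-measurable. The variable $z_n$ is independent of this $\sigma$-algebra, and it is a centred Gaussian with variance tending to $\sigma^2\rho^2>0$. Hence

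$$
\mathbb P\big[\operatorname{dist}(\lambda_n+z_n,\mathbb Z)<3n^{-2}\big]\le Cn^{-2}.
$$

By the Borel–Cantelli lemma, $\Lambda$ is almost surely regular. Thus $(\nu,F)=Q^\chi(W^0)$ with $\chi=\chi(w,\Lambda)$.

Let $\Phi$ be a bounded function of the increments of $W^0$ after some positive time. For large $n$, the three variables $b_n$, $\zeta_n$ and $\zeta_{n-1}\cdots\zeta_{n_*}\Phi$ are independent. Since $\mathbb E\zeta_n=0$ by symmetry,

$$
\mathbb E[\chi\Phi]=\lim_{n\to\infty}\mathbb E[b_n\zeta_n\zeta_{n-1}\cdots\zeta_{n_*}\Phi]=0 .
$$

Such functions $\Phi$ generate $\sigma(W^0)$. Hence $\mathbb E[\chi\mid W^0]=0$, which says that $\chi$ is a fair coin independent of $W^0$.

A solution exists by Theorem 2.2. Since its label takes both values conditionally on $W^0$, the domains of $\Lambda^+$ and $\Lambda^-$ both have full measure. These two inputs have opposite signs $b_n$ for all large $n$, so they do not coincide on any interval $[0,t]$. As $\Lambda_t=\int_0^tg(r,\mathfrak f_r)\,\mathrm dr$ is determined by the spike count up to time $t$, the same is true of the spike counts.

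**Part 2.** Part 1 determines the law of $(\nu,F,W^0)$, so Theorem 2.2 gives convergence of the whole sequence. The conditional law of $F$ given $W^0$ has two atoms, and hence no solution is strong.

Take two copies of the solution that are conditionally independent given $W^0$. This is the Yamada–Watanabe coupling, under which $W^0$ remains a Brownian motion in the joint filtration [14]. The copies differ with probability $1/2$, so pathwise uniqueness fails.

**Part 3.** Let $X=X^{w+\Lambda}(\omega)$ for an independent $\omega$, and put $R'=2\vee R$. Since $\Lambda$ is non-decreasing, $X_t\ge-R'-2\|B+w\|_T$ for all $t$. The process $B+w$ is a Brownian motion with variance parameter $\sigma^2$, which gives the tail bound.

For the second bound, let $\phi$ be the convex $C^1$ function that vanishes on $(-\infty,x_1]$ and has $\phi''=\mathbf 1_{(x_1,x_2)}$. Apply the Itô–Tanaka formula to $\phi(X)$ on each active period. The drift term is non-negative. There are at most $J$ periods, and over each one $\phi(X)$ increases by at most $\phi(0)-\phi(-R')$. Therefore

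$$
\frac{\sigma^2}2\,\mathbb E\int_0^T\nu_t(x_1,x_2)\,\mathrm dt\le\mathbb EJ\cdot\big(\phi(0)-\phi(-R')\big)\le\mathbb EJ\cdot(x_2-x_1)(R'\wedge|x_1|).
$$

This completes the proof. ∎
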